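\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\DeclareMathOperator*{\arginf}{arg\,inf}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{A short proof of the consistency of the kernel-based\\ minimum dual phi divergence estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Al Mohamad's consistency theorem for the kernel-based minimum dual $\varphi$-divergence estimator (MD$\varphi$DE). The proof is one identity, written at the estimator and at the true parameter. The same identity yields the versions of the theorem for power divergences, one of them with an assumption removed. The original statement needs a correction: it assumes pointwise integrability where its proof uses a Glivenko--Cantelli property, and we show that it is false in that literal form. We prove it under a one-sided condition implied by the Glivenko--Cantelli property. We also verify the assumptions in the gaussian location model for all nonzero powers in $(-1,1)$, and obtain the influence function from a homogeneity argument.
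\end{abstract}

\section*{Introduction}
Minimum divergence methods are a classical remedy for the sensitivity of maximum likelihood to outliers. Let $\varphi$ be a nonnegative convex function on $(0,\infty)$ with $\varphi(1)=0$. Following \citet{Csiszar} and \citet{AliSilvey}, the $\varphi$-divergence between two densities is
\[
D_\varphi(q,p)=\int\varphi\left(\frac qp\right)p\,dx .
\]
The power divergences correspond to $\varphi_\gamma(t)=(t^\gamma-\gamma t+\gamma-1)/(\gamma(\gamma-1))$, and $\gamma=1/2$ is the Hellinger case.

In a continuous model, the empirical distribution cannot be put in the place of $p$. \citet{Beran} used a kernel estimator instead. \citet{LieseVajda} and \citet{BK} obtained dual formulas into which the empirical distribution can be inserted. \citet{AM} combined the two ideas by using a kernel estimator as the auxiliary density of the dual formula. His main theorem (Section 2.2 of that paper) asserts that the resulting estimator is consistent, and his Sections 2.3--2.5 give three versions for power divergences. Each argument establishes uniform convergence of the criterion and then applies Theorem 5.7 of \citet{vdV}. The estimator is studied again in Section 1.6 of the thesis \citet{Thesis}; our comparisons refer only to the text of \citet{AM}.

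We replace these four arguments by a single inequality, valid for every sample size. The ingredients are not new. The separation of the kernel error from the sampling error is that of \citet{AM}, whose assumptions are formulated in terms of it. Comparing the criterion at two points is the ``basic inequality'' of M-estimation \citep{vdG}, which also underlies van der Vaart's theorem, and the use of one-sided bounds goes back to \citet{Wald}. The gain is that the proof needs no auxiliary consistency theorem, no two-sided uniform law of large numbers and no choice of thresholds by uniform continuity.

One point concerns the statement itself. \citet[Section 2.1]{AM} offers two grounds for the uniform law of large numbers used in his proof: that each function of a certain class is integrable, or that the class is Glivenko--Cantelli. Only the first appears in the printed theorems, and it is not sufficient. \emph{Read literally, all four statements are false}, as Theorem \ref{th:counter} shows. We prove them in full under the second reading, which is the one the original proof supports, and we use only one side of the Glivenko--Cantelli property.

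Section 1 defines the estimator. Section 2 contains the proof of consistency, the case of power divergences, the gaussian example and the influence function. Section 3 gives the counterexample, and Section 4 collects some comments.

\section{The dual representation and the kernel-based estimator}
Let $y_1,\dots,y_n$ be i.i.d.\ with law $P_T$ and density $p_T$, and let $P_n$ be their empirical distribution. The model is $\{p_\phi,\ \phi\in\Phi\}$ with $\Phi\subset\mathbb R^d$. We write $k_n=K_w*P_n$ for a kernel estimator of $p_T$, possibly asymmetric or corrected at the boundary. Integrals are taken over the sample space $\cX$, on which $p_T$, $p_\phi$ and $k_n$ are positive, and $Pf$ means $\int f\,dP$. Probabilities of nonmeasurable events are outer probabilities.

For differentiable $\varphi$, put
\[
\varphi^\#(t)=t\varphi'(t)-\varphi(t),\qquad f_\phi=\varphi^\#\left(\frac{p_\phi}{p_T}\right),\qquad D(\phi)=D_\varphi(p_\phi,p_T)\in[0,\infty].
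\]
If $f_\phi$ is $P_T$-integrable, the definition of $\varphi^\#$ gives
\begin{equation}\label{eq:D}
D(\phi)=\int\varphi'\left(\frac{p_\phi}{p_T}\right)p_\phi\,dx-P_Tf_\phi .
\end{equation}
The kernel-based MD$\varphi$DE is obtained by replacing $p_T$ with $k_n$ and $P_T$ with $P_n$:
\begin{equation}\label{eq:M}
M_n(\phi)=\int\varphi'\left(\frac{p_\phi}{k_n}\right)p_\phi\,dx-P_n\varphi^\#\left(\frac{p_\phi}{k_n}\right),
\qquad \hat\phi_n=\arginf_{\phi\in\Phi}M_n(\phi).
\end{equation}
Consistency means that $\hat\phi_n$ converges in probability to the minimizer $\phi^T$ of $D$. The formulas of \citet{AM} are written for $p_T=p_{\phi^T}$. We do not need this equality.

\section{Asymptotic properties and robustness}
\subsection{The quantities in the assumptions}
When $\varphi$ is twice differentiable, the assumptions of \citet{AM} involve
\[
a_{n,\phi}=\frac{p_\phi^2}{p_Tk_n}\,\varphi''(\xi_1),\qquad
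b_{n,\phi}=\frac{p_\phi}{p_Tk_n}\,(\varphi^\#)'(\xi_2).
\]
Here $\xi_j=\lambda_jp_\phi/k_n+(1-\lambda_j)p_\phi/p_T$, for $j=1,2$, are the mean value points of $\varphi'$ and of $\varphi^\#$ between the two ratios. In other words, $a_{n,\phi}$ and $b_{n,\phi}$ are difference quotients:
\begin{equation}\label{eq:ab}
p_\phi\left[\varphi'\left(\frac{p_\phi}{p_T}\right)-\varphi'\left(\frac{p_\phi}{k_n}\right)\right]=(k_n-p_T)\,a_{n,\phi},\qquad
f_\phi-\varphi^\#\left(\frac{p_\phi}{k_n}\right)=(k_n-p_T)\,b_{n,\phi}.
\end{equation}
Both are nonnegative, since $\varphi''\ge0$ and $(\varphi^\#)'(t)=t\varphi''(t)$.

In place of the Glivenko--Cantelli property we use the condition
\begin{equation}\label{eq:U}
G_n=\sup_{\phi\in\Phi}\,(P_n-P_T)(f_\phi-f_{\phi^T})\longrightarrow0\quad\text{in probability}.\tag{U}
\end{equation}
It holds whenever $\{f_\phi,\ \phi\in\Phi\}$ is a Glivenko--Cantelli class, because $0\le G_n\le2\sup_\phi|(P_n-P_T)f_\phi|$.

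\subsection{General result}
The assumptions below are numbered as in \citet[Section 2.2]{AM}. Points 4 and 5 are slightly weaker than there, where a fixed bound is required with probability tending to one.

\begin{theorem}\label{th:main}
Assume \eqref{eq:U}, and assume that:
\begin{enumerate}
\item $\varphi$ is twice differentiable;
\item $\delta_n=\sup_x|k_n(x)-p_T(x)|\to0$ in probability;
\item each $f_\phi$ is $P_T$-integrable;
\item $\cA_n=\sup_\phi\int a_{n,\phi}\,dx$ is $O_\PP(1)$;
\item $\cB_n=\sup_\phi P_nb_{n,\phi}$ is $O_\PP(1)$;
\item $\inf_{\|\phi-\phi^T\|\ge\varepsilon}D(\phi)>D(\phi^T)$ for every $\varepsilon>0$.
\end{enumerate}
Then $\hat\phi_n$, if it exists, is consistent.
\end{theorem}

\begin{proof}
Comparing \eqref{eq:D} with \eqref{eq:M} gives
\begin{equation}\label{eq:id}
D(\phi)=M_n(\phi)+(P_n-P_T)f_\phi+r_n(\phi),
\end{equation}
where, by \eqref{eq:ab},
\[
r_n(\phi)=\int(k_n-p_T)\,a_{n,\phi}\,dx-P_n\big[(k_n-p_T)\,b_{n,\phi}\big],\qquad
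\sup_\phi|r_n(\phi)|\le\delta_n(\cA_n+\cB_n).
\]
Write \eqref{eq:id} at $\hat\phi_n$ and at $\phi^T$, and subtract. Since $M_n(\hat\phi_n)\le M_n(\phi^T)$,
\begin{equation}\label{eq:basic}
D(\hat\phi_n)-D(\phi^T)\le G_n+2\sup_\phi|r_n(\phi)| .
\end{equation}
The right side tends to $0$ in probability. By assumption 6, the left side exceeds a positive constant on the event $\{\|\hat\phi_n-\phi^T\|\ge\varepsilon\}$, so the probability of this event tends to $0$.
\end{proof}

\begin{remark}
Infinite values cause no trouble. The bound $\delta_n(\cA_n+\cB_n)$ is finite with probability tending to one. On that event \eqref{eq:id} holds in $(-\infty,\infty]$, and $D(\phi^T)$ is finite by assumption 6. The proof also covers any estimator with $M_n(\hat\phi_n)\le M_n(\phi^T)+o_\PP(1)$, since this only adds $o_\PP(1)$ to \eqref{eq:basic}.
\end{remark}

\subsection{Case of power divergences}
For $\varphi=\varphi_\gamma$ we have $\varphi'(t)=(t^{\gamma-1}-1)/(\gamma-1)$ and $\varphi^\#(t)=(t^\gamma-1)/\gamma$. The remainder in \eqref{eq:id} becomes
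\begin{equation}\label{eq:rpower}
r_n(\phi)=\frac1{1-\gamma}\int p_\phi^\gamma\big(k_n^{1-\gamma}-p_T^{1-\gamma}\big)dx+\frac1\gamma P_n\big[p_\phi^\gamma\big(k_n^{-\gamma}-p_T^{-\gamma}\big)\big].
\end{equation}
The theorem of \citet[Section 2.3]{AM} needs no separate proof. Its $\cA_n$ and $\cB_n$ are built from the same difference quotients \eqref{eq:ab}, so it is the case $\varphi=\varphi_\gamma$ of Theorem \ref{th:main}. The results of his Sections 2.4 and 2.5 are the two cases of the next statement.

\begin{theorem}\label{th:power}
Let $\varphi=\varphi_\gamma$. Assume \eqref{eq:U} and points 2, 3 and 6 of Theorem \ref{th:main}. Assume also that the following quantities are $O_\PP(1)$:
\begin{enumerate}
\item if $\gamma\in(0,1)$,
\[
\cA_n'=\sup_\phi\int p_\phi^\gamma\,dx,\qquad \cB_n'=\sup_\phi P_n\left[\left(\frac{p_\phi}{k_np_T}\right)^\gamma\right];
\]
\item if $\gamma\in(-1,0)$, with $\alpha=(1-\gamma)/2$,
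\[
\cA_n'=\sup_\phi\int p_\phi^\gamma\,(k_n^\alpha+p_T^\alpha)\,dx,\qquad \cB_n'=\sup_\phi P_np_\phi^\gamma .
\]
\end{enumerate}
Then $\hat\phi_n$, if it exists, is consistent. In the first case the condition on $\cA_n'$ can be dropped when $\int k_n\,dx\le1$.
\end{theorem}

\begin{proof}
Apply to \eqref{eq:rpower} the inequality $|u^s-v^s|\le|u-v|^s$, valid for $u,v\ge0$ and $0<s\le1$. In the first case write $k_n^{-\gamma}-p_T^{-\gamma}=(p_T^\gamma-k_n^\gamma)/(k_np_T)^\gamma$. In the second write $k_n^{1-\gamma}-p_T^{1-\gamma}=(k_n^\alpha-p_T^\alpha)(k_n^\alpha+p_T^\alpha)$. With $s=1-\gamma$ and $s=\alpha$ respectively, we get
\[
\sup_\phi|r_n(\phi)|\le\frac{\delta_n^{s}\cA_n'}{1-\gamma}+\frac{\delta_n^{|\gamma|}\cB_n'}{|\gamma|}=o_\PP(1),
\]
and \eqref{eq:basic} gives consistency. If $\gamma\in(0,1)$ and $\int k_n\,dx\le1$, H\"older's inequality gives instead
\[
\int p_\phi^\gamma|k_n-p_T|^{1-\gamma}dx\le\left(\int|k_n-p_T|\,dx\right)^{1-\gamma}\le\left(2\int(p_T-k_n)_+\,dx\right)^{1-\gamma}.
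\]
This is $o_\PP(1)$, since $(p_T-k_n)_+\le\min(p_T,\delta_n)$ and $\int\min(p_T,\delta)\,dx\to0$ as $\delta\to0$.
\end{proof}

In this theorem only positive powers of $k_n$ occur under the integral sign, so $k_n$ may vanish away from the observations.

\begin{example}
Let $p_\mu$ be the $\mathcal N(\mu,1)$ density with $|\mu|\le m$, and let $p_T=p_0$. Take the gaussian kernel $K$ and a deterministic window with $w\to0$ and $nw^2\to\infty$. The detailed calculations of \citet{AM} for this model concern $\gamma\in(-1/3,0)$, and $\gamma\in(0,1)$ with a fixed window such that $w^2>1/2$. We check Theorem \ref{th:power} for every nonzero $\gamma\in(-1,1)$.

With this kernel and these windows, $\delta_n\to0$ in probability for every uniformly continuous density \citep[Theorem 3A]{Parzen}. Put $F(x)=e^{m|x|+m^2/2}$, so that $1/F\le p_\mu/p_T\le F$. The class $\{f_\mu\}$ is indexed by a compact set, is pointwise continuous in $\mu$ and has an integrable envelope. Such a class is Glivenko--Cantelli \citep[Example 19.8]{vdV}. Assumption 6 holds because $D(\mu)=(e^{\gamma(\gamma-1)\mu^2/2}-1)/(\gamma(\gamma-1))$ increases strictly with $|\mu|$.

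Let $\gamma\in(-1,0)$. Then $p_\mu^\gamma\le Fp_T^\gamma$, so $\EE\cB_n'\le\int Fp_T^{1+\gamma}dx<\infty$. Jensen's inequality gives $\EE k_n^\alpha\le(\EE k_n)^\alpha$, and $\EE k_n$ is the $\mathcal N(0,1+w^2)$ density. Hence, for a constant $C$,
\[
\EE\cA_n'\le C\int F(x)\exp\left[-\left(\frac{\alpha}{1+w^2}+\gamma\right)\frac{x^2}2\right]dx .
\]
This is bounded for small $w$, since $\alpha+\gamma=(1+\gamma)/2>0$.

Let $\gamma\in(0,1)$, so that only $\cB_n'$ matters. With $h(x)=e^{-|x|}$, the inequality $u^\gamma v^{1-\gamma}\le u+v$ gives
\[
\cB_n'\le P_n\big[(F/k_n)^\gamma\big]\le P_n(h/k_n)+P_n\big[(F/h)^{\gamma/(1-\gamma)}\big].
\]
The last term has a finite mean which does not depend on $n$. For the other we use a covering argument familiar from kernel regression \citep{DW}. If $I_j=[jw,(j+1)w)$ contains $N_j$ observations, then $k_n\ge K(1)N_j/(nw)$ at each of them. Therefore
\[
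P_n(h/k_n)\le\frac{w}{K(1)}\sum_{j\in\mathbb Z}\sup_{I_j}h=\frac{2w}{K(1)(1-e^{-w})},
\]
which stays bounded as $w\to0$.
\end{example}

\subsection{Influence function for a fixed window}
The influence function of \citet[Section 2.6]{AM} also has a shorter derivation. Fix $w$ and $\gamma\ne0,1$, and suppose that the smoothing is linear in the measure. For a finite positive measure $\nu$, let $C(\nu)$ be the minimizer of
\[
M(\phi,\nu)=\frac1{\gamma-1}\int p_\phi^\gamma\,(K_w*\nu)^{1-\gamma}dx-\frac1\gamma\int p_\phi^\gamma\,(K_w*\nu)^{-\gamma}d\nu .
\]
Then $C(P_n)=\hat\phi_n$ for $\varphi=\varphi_\gamma$. The influence function $\mathrm{IF}(P_T,Q)$ is the right derivative of $C((1-\varepsilon)P_T+\varepsilon Q)$ at $\varepsilon=0$. Put $k=K_w*P_T$, $\phi_0=C(P_T)$ and $s_\phi=p_\phi^{\gamma-1}\nabla p_\phi$. Points 1 and 2 below spell out the regularity that the original calculation leaves implicit.

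\begin{theorem}
Assume that:
\begin{enumerate}
\item for small $\varepsilon\ge0$, $C((1-\varepsilon)P_T+\varepsilon Q)$ is unique and interior to $\Phi$, and it tends to $\phi_0$ as $\varepsilon\to0$;
\item $\Psi(\phi,t)=\nabla_\phi M(\phi,P_T+tQ)$, $t\ge0$, exists near $(\phi_0,0)$ and is differentiable at this point, and all these derivatives may be taken under the integral sign;
\item the matrix $A=\int\big(\frac\gamma{\gamma-1}-\frac{p_T}k\big)k^{1-\gamma}\,\nabla s_{\phi_0}\,dx$ is invertible.
\end{enumerate}
Then
\begin{equation}\label{eq:IF}
\mathrm{IF}(P_T,Q)=A^{-1}\left[\gamma\int\frac{s_{\phi_0}}{k^\gamma}\left(1-\frac{p_T}k\right)(K_w*Q)\,dx+\int\frac{s_{\phi_0}}{k^\gamma}\,dQ\right].
\end{equation}
\end{theorem}

\begin{proof}
For $c>0$ we have $M(\phi,c\nu)=c^{1-\gamma}M(\phi,\nu)$. Thus $C((1-\varepsilon)P_T+\varepsilon Q)$ equals $\phi_t=C(P_T+tQ)$ with $t=\varepsilon/(1-\varepsilon)$. This point is a zero of
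\[
\Psi(\phi,t)=\frac\gamma{\gamma-1}\int s_\phi\,(k+tK_w*Q)^{1-\gamma}dx-\int s_\phi\,(k+tK_w*Q)^{-\gamma}\,d(P_T+tQ).
\]
At $(\phi_0,0)$ we have $\partial_\phi\Psi=A$ and $\partial_t\Psi=-v$, where $v$ is the bracket in \eqref{eq:IF}. Hence $A(\phi_t-\phi_0)=tv+o(\|\phi_t-\phi_0\|+t)$, which gives \eqref{eq:IF} since $t/\varepsilon\to1$.
\end{proof}

The three extra terms which the original calculation cancels through the estimating equation do not appear here. The formulas for a Fisher consistent functional and for a single outlier are the cases $\phi_0=\phi^T$ and $Q=\delta_{x_0}$.

\section{Is integrability enough for consistency?}
For $\varphi(t)=-\log t+t-1$ the estimator \eqref{eq:M} is the maximum likelihood estimator, which can be inconsistent in an identifiable model \citep{Bahadur,Ferguson}. As in those examples, we use a model rich enough to favor any given sample. The construction works for every smooth divergence.

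\begin{theorem}\label{th:counter}
Let $\varphi$ be twice continuously differentiable with $\varphi''(1)>0$. There are an identifiable model with $\Phi=\{0,1,2,\dots\}$ and $p_T=p_0$, and a kernel estimator, such that:
\begin{enumerate}
\item assumptions 1--6 of Theorem \ref{th:main} hold, and the quantities $\cA_n'$, $\cB_n'$ of Theorem \ref{th:power} are $O_\PP(1)$; in fact $\cA_n,\cB_n,\cA_n',\cB_n'$ lie below a fixed constant with probability tending to one;
\item with probability tending to one, $M_n$ attains its minimum and every minimizer is at least $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The kernel estimator.} Let $\cX=[0,1)$ and $p_0=1$. Take the gaussian kernel with periodic boundary correction,
\[
k_n(x)=\frac1{nw}\sum_{i=1}^n\sum_{l\in\mathbb Z}K\left(\frac{x-y_i+l}w\right),\qquad w=n^{-1/5}.
\]
Its $j$th Fourier coefficient is $e^{-2\pi^2j^2w^2}$ times that of $P_n$. For $j\ne0$ the latter has mean square $1/n$. Therefore
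\[
\EE\delta_n\le n^{-1/2}\sum_{j\ne0}e^{-2\pi^2j^2w^2}\le\frac1{w\sqrt{2\pi n}}=o(n^{-1/4}).
\]

\emph{The model.} For $0\le s\le1/2$ put
\[
g(s)=\tfrac12\big[(1+s)\varphi'(1+s)+(1-s)\varphi'(1-s)\big]-\varphi^\#(1+s).
\]
Since $g(0)=0$ and $g'(0)=-\varphi''(1)<0$, the function $g$ takes a negative value $-2c$. By continuity, for each integer $m\ge1$ there is $s_m\in(0,1/2]$ with $g(s_m)=-c-cm^{-1/4}$. The $s_m$ are distinct and bounded away from $0$.

Cut $[0,1)$ into $2m$ equal intervals. A density of \emph{level} $m$ equals $1+s_m$ on $m$ of these intervals and $1-s_m$ on the others. Each level contains finitely many densities. Let $p_1,p_2,\dots$ list the densities of all levels.

\emph{The assumptions.} Each $f_\phi$ is bounded. At level $m$ we have $D(\phi)=\frac12[\varphi(1+s_m)+\varphi(1-s_m)]$, which is bounded away from $0=D(0)$. On the event $\{\delta_n\le1/2\}$, all of $p_\phi$, $p_T$ and $k_n$ take values in $[1/2,3/2]$. On this event $\cA_n+\cB_n\le L$ for a constant $L$, and $\cA_n'$, $\cB_n'$ are bounded as well. This proves point 1.

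\emph{Inconsistency.} With probability tending to one, $\sup_\phi|r_n(\phi)|\le L\delta_n\le\frac c4n^{-1/4}$. We work on this event. By \eqref{eq:D} and \eqref{eq:id},
\[
M_n(\phi)+r_n(\phi)=\int p_\phi\,\varphi'(p_\phi)\,dx-P_n\varphi^\#(p_\phi).
\]
The right side vanishes at $\phi=0$. Since $\varphi^\#$ is nondecreasing, it is at least $g(s_m)$ at level $m$, with equality if $p_\phi=1+s_m$ at every observation. The sample meets at most $n$ intervals, so equality holds for some $\phi^*$ of level $n$. Consequently
\[
M_n(\phi^*)\le-c-\tfrac{3c}4n^{-1/4}<-\tfrac c4\le M_n(0).
\]
At any level $m>16n$,
\[
M_n(\phi)\ge-c-cm^{-1/4}-\tfrac c4n^{-1/4}>M_n(\phi^*).
\]
The minimum is therefore attained among the finitely many densities of level at most $16n$, and not at $\phi=0$.
\end{proof}

\section{Concluding remarks}
\begin{itemize}
\item The four consistency theorems of \citet{AM}, with the Glivenko--Cantelli property used in their proofs, all follow from \eqref{eq:basic}. They differ only in the elementary bound chosen for $r_n$.
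\item The printed assumptions alone give $\sup_\phi|r_n(\phi)|=o_\PP(1)$, and hence $D(\hat\phi_n)-D(\phi^T)\le G_n+o_\PP(1)$. They control the kernel error completely but leave the size of the model unrestricted. Theorem \ref{th:counter} shows that condition \eqref{eq:U} cannot simply be omitted.
\item Inequality \eqref{eq:basic} holds sample by sample. Almost sure convergence of its right side gives strong consistency, and any rate for its right side is a rate for $D(\hat\phi_n)-D(\phi^T)$.
\end{itemize}

\end{document}
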